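# A cluster robust randomized eigensolver with nearly optimal cost for finite element problems in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster robust estimates bound the number of steps of a block eigensolver independently of the gaps between neighboring eigenvalues. The cost of a step still grows like $nk^2$ for $k$ eigenpairs and $n$ unknowns. We remove this quadratic growth for linear finite element discretizations of uniformly elliptic diffusion operators on quasi-uniform meshes in two and three dimensions. For every $k\le n$, and without assumptions on gaps or multiplicities, a randomized method computes the $k$ smallest eigenpairs with eigenvalue errors, residuals and loss of orthogonality below $\varepsilon$. It needs $nk\operatorname{polylog}(n/\varepsilon)$ bit operations and $\operatorname{polylog}(n/\varepsilon)$ applications of a preconditioner of fixed quality for a shifted stiffness matrix. Up to logarithms, the operation count equals the size of the output. Classical matrix multiplication suffices in two dimensions, and in three dimensions for $k\le n^{3/4}$; otherwise fast matrix multiplication is used. With fast multiplication, the eigenvalues alone cost $n+k^{1.69}$ and $n+k^{1.92}$, respectively, up to logarithms. The analysis combines a compressed block iteration with Rayleigh–Ritz procedures on spectral slices that are free of spurious Ritz values.

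## 1. Introduction

Let $A,M\in\mathbb R^{n\times n}$ be the stiffness matrix and the mass matrix of a self-adjoint elliptic operator on a $d$-dimensional domain, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Ax=\lambda Mx$. The $k$ smallest eigenpairs are commonly computed by a block gradient-type eigensolver of block size $s\ge k$. The prototype is

$$\operatorname{span}\{X^{(\ell+1)}\}=\operatorname{span}\{X^{(\ell)}-T(AX^{(\ell)}-MX^{(\ell)}\widehat\Theta^{(\ell)})\}, \tag{1.1}$$

where $T$ is a preconditioner and $X^{(\ell)}$, $\widehat\Theta^{(\ell)}$ contain the current Ritz vectors and Ritz values.

Zhou and Neymeyr [28] proved that, once the largest Ritz value is below $\lambda_{s+1}$, the error of the $j$-th Ritz value is

$$\mathcal O\Big(\big(\widetilde\gamma+(1-\widetilde\gamma)\lambda_j/\lambda_{s+1}\big)^{2\ell}\Big). \tag{1.2}$$

Here $\widetilde\gamma<1$ measures the quality of $T$ along the iteration. Related estimates are given in [6, 23, 29]. Since $\lambda_j$ grows like $j^{2/d}$, a block size proportional to $k$ keeps the factor in (1.2) away from $1$, however the wanted eigenvalues are clustered.

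This robustness has a price. A multigrid preconditioner needs only $\mathcal O(nk)$ operations per step, but the Rayleigh–Ritz procedure needs $\mathcal O(nk^2)$. Splitting the block into small groups reduces this cost only as long as no large cluster is present. We therefore ask whether a cluster robust method can compute $k$ eigenpairs in about $nk$ operations, the time needed to write them down.

For tridiagonal matrices the answer is known to be positive [18, 14]; see also the one-dimensional multilevel method [19]. In higher dimensions, the Rayleigh–Ritz procedure can be moved to a smaller space. This is done in multigrid eigensolvers [9], in multilevel substructuring [5, 4, 16] and in numerical upscaling [20]. A problem of order at least $k$ then remains, and its dense solution dominates the cost for large $k$. The recent method [30] requires localized eigenvectors.

The closest general result is the structured divide-and-conquer method of Vogel, Xia, Cauley and Balakrishnan [27]. For off-diagonal rank $r$, it takes about $r^2n$ operations for all eigenvalues and about $rn$ operations for each explicit eigenvector. Mesh problems have $r\approx n^{1-1/d}$, so that all eigenvectors cost $n^{5/2}$ for $d=2$ and $n^{8/3}$ for $d=3$. Dense diagonalization with fast matrix multiplication costs about $n^{2.38}$ [3, 25].

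### 1.1. New complexity estimates

We compute numbers $\vartheta_j$ and a matrix $X\in\mathbb R^{n\times k}$ such that, with $\widehat\Theta=\operatorname{diag}(\vartheta_1,\dots,\vartheta_k)$,

$$|\vartheta_j-\lambda_j|\le\varepsilon\quad(j\le k),\qquad \|X^TMX-I\|\le\varepsilon,\qquad \|AX-MX\widehat\Theta\|\le\varepsilon. \tag{1.3}$$

These requirements are meaningful for multiple eigenvalues, and also if $\lambda_k=\lambda_{k+1}$.

Let $\omega$ be the exponent of the matrix multiplication in use, and put $\alpha=(1-1/d)(\omega-1)$. For linear elements on quasi-uniform meshes, Theorem 4.1 achieves (1.3) with probability at least $1-\varepsilon$ by

$$(nk+k^{1+\alpha})\operatorname{polylog}(n/\varepsilon) \tag{1.4}$$

bit operations and $\operatorname{polylog}(n/\varepsilon)$ applications of a preconditioner of fixed quality to single vectors. If only eigenvalues are wanted, $nk$ is replaced by $n$. Graded meshes are covered if they resolve the wavelength belonging to $\lambda_k$ and their smallest elements have at least inverse polynomial size.

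The second term in (1.4) is dominated by the first for all $k\le n$ as soon as $\alpha\le1$. This holds for $d=2$ with $\omega=3$, and for $d=3$ with any $\omega\le5/2$. Table 1 shows the case $k=n$, where the preconditioner can be a multiple of the identity.

**Table 1.** Exponents of $n$ in the cost for the complete spectrum, up to logarithms.

| | $d=2$, eigenvalues | $d=2$, eigenpairs | $d=3$, eigenvalues | $d=3$, eigenpairs |
|---|---|---|---|---|
| dense, fast multiplication [3, 25] | 2.38 | 2.38 | 2.38 | 2.38 |
| structured divide-and-conquer [27] | 2 | 5/2 | 7/3 | 8/3 |
| this paper, classical multiplication | 2 | **2** | 7/3 | 7/3 |
| this paper, fast multiplication | **1.69** | **2** | **1.92** | **2** |

It is essential that bit operations are counted. In exact arithmetic the Lanczos recurrence keeps its vectors orthogonal at no extra cost, so a count of exact operations would hide the difficulty.

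### 1.2. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the spectral norm. *Cost* means the number of bit operations on a random access machine. Every input number is assumed to be available to any number of binary digits, at a cost polynomial in that number. The notation $\widetilde{\mathcal O}$ suppresses fixed powers of the logarithms of the dimensions and of the reciprocals of the tolerances and separation parameters involved.

We fix $\omega=3$, or any $\omega<3$ above the exponent of matrix multiplication. By [1], $\omega=2.372$ is admissible. The following known results on dense matrices are used.

**Lemma 1.1.** *Let $m\ge q$ and $0<\delta,g<1$, and let all input matrices have norm at most $1$.*

(a) *The product of an $m\times q$ and a $q\times q$ matrix, or of a $q\times m$ and an $m\times q$ matrix, can be computed with error $\delta$ at cost $\widetilde{\mathcal O}(mq^{\omega-1})$.*

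(b) *For $B\in\mathbb R^{m\times q}$ of any rank, one can approximate with error $\delta$, at cost $\widetilde{\mathcal O}(mq^{\omega-1})$, a matrix $Q\in\mathbb R^{m\times q}$ with $Q^TQ=I$ and $\|(I-QQ^T)B\|\le\delta$.*

(c) *For a real symmetric $q\times q$ matrix, one can compute with error $\delta$ all eigenvalues, together with a real unit eigenvector for each eigenvalue at distance at least $g$ from the others. The cost is $\widetilde{\mathcal O}(q^\omega)$, and the failure probability is at most $\delta$.*

Part (a) follows from [13], and (b) is the backward stable QR decomposition from [12]. Part (c) follows from the backward stable Hermitian diagonalization in [25] (see also [3]) by the theorems of Weyl and Davis–Kahan. A complex phase of a computed eigenvector is removed by making an entry of largest modulus real. The backward error can be checked by (a), so repetition reduces the failure probability. Inputs of larger norm are scaled.

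### 1.3. Aim and overview

The aim of this paper is to prove (1.4). Section 2 treats a diagonal matrix with a modification of rank $r$. Its spectrum is cut into slices, and each slice is handled by one Rayleigh–Ritz procedure of order $\widetilde{\mathcal O}(r)$. The same slices allow us to evaluate a resolvent for many shifts at once.

Section 3 applies these tools along a nested dissection [15]. The pass from the leaves to the root follows the divide-and-conquer scheme [10, 18] and yields the eigenvalues. A pass in the opposite direction performs one step of inverse iteration for all wanted eigenvalues simultaneously. The two passes are the main new contribution: the first replaces $r$ successive rank-one updates by matrix products, and the second avoids multiplying out eigenvector matrices.

Section 4 reduces the order from $n$ to $\widetilde{\mathcal O}(k)$ by a cluster robust block iteration, while preserving the mesh structure required in section 3.

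## 2. Low-rank modifications of a diagonal matrix

Throughout this section, $\Lambda\in\mathbb R^{m\times m}$ is diagonal with $\|\Lambda\|<2$. We call its diagonal entries *poles* and assume that no interval of length $g\in(0,1)$ contains more than two of them. Further, $U\in\mathbb R^{r\times m}$ satisfies $r\ge2$ and $\|U\|\le2$. For an interval $F$, the matrices $\Lambda_F$ and $U_F$ consist of the poles in $F$ and of the associated columns of $U$.

### 2.1. Spectral slices

We use the subdivision underlying multipole methods [17]. The *dyadic intervals* are the half-open intervals obtained from $[-2,2)$ by repeated halving. For a dyadic interval $\Delta$, let $\Delta^+$ be the union of $\Delta$ and its dyadic neighbors of the same length. Let $\widehat\Delta$ be the closed interval with the same midpoint as $\Delta$ and twice its length.

Starting from $[-2,2)$, we halve $\Delta$ whenever $\Delta^+$ contains more than $r$ poles. The final intervals are the *slices*. Put $D=\lceil\log_2(12/g)\rceil$.

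**Lemma 2.1.** *There are at most $1+3Dm/r$ slices, and each is longer than $g/6$. For a slice $\Delta$, the set $[-2,2)\setminus\Delta^+$ is a disjoint union of at most $3D$ dyadic intervals $F$, called far intervals, with $\operatorname{dist}(F,\Delta)\ge|F|\ge|\Delta|$.*

*Let such an $F$ have midpoint $\tau_F$ and radius $\rho_F$, and put $B_F=(\Lambda_F-\tau_FI)/\rho_F$. If $\operatorname{Re}\zeta\in\widehat\Delta$, then $\xi=(\zeta-\tau_F)/\rho_F$ satisfies $|\xi|\ge2$, and for $t\in\mathbb N$,*

$$\Big\|(\zeta I-\Lambda_F)^{-1}-\rho_F^{-1}\sum_{a=0}^{t-1}\xi^{-a-1}B_F^a\Big\|\le\rho_F^{-1}2^{-t}\le\frac{12}{g}\,2^{-t}. \tag{2.1}$$

*Proof.* After $D$ halvings, $\Delta^+$ has length at most $g$ and contains at most $2\le r$ poles. Hence every slice has length at least $4\cdot2^{-D}>g/6$. A pole lies in $\Delta^+$ for at most three intervals $\Delta$ of a given length. Thus at most $3m/r$ intervals of each length are halved, which bounds the number of slices.

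Let $\Delta_0=[-2,2)\supset\Delta_1\supset\dots\supset\Delta$ be the chain of halvings leading to $\Delta$. Each set $\Delta_{u-1}^+\setminus\Delta_u^+$ consists of at most three dyadic intervals of length $|\Delta_u|$, none adjacent to $\Delta_u$. These are the far intervals.

Finally, $|\zeta-\tau_F|\ge|F|/2+|F|-|\Delta|/2\ge2\rho_F$ and $\|B_F\|\le1$. The Neumann series gives (2.1). ∎

### 2.2. Auxiliary subspaces

Consider

$$K=\Lambda+U^TCU\qquad\text{with}\qquad C=C^T,\quad\|C\|\le2,\quad\|K\|<2. \tag{2.2}$$

For each far interval $F$, choose a matrix $Q_F$ with at most $tr$ orthonormal columns such that

$$\|(I-Q_FQ_F^T)B_F^aU_F^T\|\le2^{-t},\qquad a=0,\dots,t-1. \tag{2.3}$$

We take $Q_F=I$ if $F$ contains at most $tr$ poles. The matrix $Q_F$ depends on $F$ only, so it can be shared between slices.

For a slice $\Delta$, let $Q_\Delta$ be block diagonal, with an identity block for the poles in $\Delta^+$ and the blocks $Q_F$ for its far intervals. It has at most $(1+3Dt)r$ columns. Compressing each far interval separately prevents spurious Ritz values, although $\Delta$ may lie in the interior of the spectrum.

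**Lemma 2.2.** *With the above settings, put $\beta=144\sqrt{3D}\,2^{-t}/g$.*

(a) *If $Kv=\kappa v$ with $\|v\|=1$ and $\kappa\in\widehat\Delta$, then $\|(I-Q_\Delta Q_\Delta^T)v\|\le\beta$.*

(b) *If $(\theta,w)$ is a Ritz pair of $K$ in $\operatorname{span}\{Q_\Delta\}$ with $\|w\|=1$ and $\theta\in\widehat\Delta$, then $\|Kw-\theta w\|\le7\beta$.*

*Proof.* Since $\sum_{a\ge0}|\xi|^{-a-1}\le1$ and $\|U_F\|\le2$, the estimates (2.1) and (2.3) give

$$\|(I-Q_FQ_F^T)(\zeta I-\Lambda_F)^{-1}U_F^Tf\|\le\frac{144}{g}\,2^{-t}\qquad\text{for }\zeta\in\widehat\Delta,\ \|f\|\le4. \tag{2.4}$$

(a) The part of $v$ belonging to $F$ is $v_F=(\kappa I-\Lambda_F)^{-1}U_F^TCUv$. Apply (2.4) and sum the squares over the far intervals.

(b) The residual $e=Kw-\theta w$ satisfies $Q_\Delta^Te=0$. Hence it vanishes at the poles in $\Delta^+$, and $Q_F^Te_F=0$ for each far interval. With $w_F^*=(\theta I-\Lambda_F)^{-1}U_F^TCUw$, we have

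$$e_F=(\theta I-\Lambda_F)(w_F^*-w_F).$$

Thus $w_F$ is the Galerkin approximation of $w_F^*$ from $\operatorname{span}\{Q_F\}$ for the matrix $\theta I-\Lambda_F$. This matrix is definite, with norm at most $4$ and condition number at most $(|\xi|+1)/(|\xi|-1)\le3$. Optimality in the energy norm yields

$$\|e_F\|\le4\sqrt3\,\|(I-Q_FQ_F^T)w_F^*\|.$$

Now use (2.4) and sum as in (a). ∎

### 2.3. Cost estimates

An orthogonal eigenvector matrix $V$ of $K$ has $m^2$ entries. We compute only its image $UV$.

**Theorem 2.3.** *Let the eigenvalues of the matrix (2.2) be simple with mutual distances at least $g$, and let $0<\delta<1$. Then all eigenvalues and the matrix $UV$, for a suitable choice of column signs in $V$, can be computed with entrywise errors at most $\delta$. The cost is $\widetilde{\mathcal O}((m+r)r^{\omega-1})$, and the failure probability is at most $\delta$.*

*Proof.* Choose the least $t$ with $\beta\le10^{-4}\delta g$, and fix a slice $\Delta$.

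By Lemma 2.2(b), each Ritz value in $\widehat\Delta$ is within $7\beta$ of an eigenvalue. Since the other eigenvalues are at least $g-7\beta$ away, its unit Ritz vector is within $12\beta/g$ of an associated unit eigenvector. Orthogonal Ritz vectors therefore belong to different eigenvalues. So the Ritz values in $\widehat\Delta$ are simple, with mutual distances at least $g-14\beta$.

Conversely, let $(\kappa,v)$ be an eigenpair with $\kappa\in\Delta$ and $\|v\|=1$. Lemma 2.2(a) gives

$$\|(Q_\Delta^TKQ_\Delta-\kappa I)Q_\Delta^Tv\|\le4\beta,\qquad\|Q_\Delta^Tv\|\ge1-\beta.$$

Hence some Ritz value lies within $5\beta$ of $\kappa$.

The algorithm applies Lemma 1.1(c) to

$$Q_\Delta^TKQ_\Delta=Q_\Delta^T\Lambda Q_\Delta+(UQ_\Delta)^TC(UQ_\Delta). \tag{2.5}$$

It keeps the computed eigenvalues within $g/100$ of $\Delta$ and multiplies their eigenvectors by $UQ_\Delta$. The interval $\widehat\Delta$ extends more than $g/12$ beyond $\Delta$. Therefore the retained Ritz values are at least $g/16$ away from all other Ritz values. Rounding errors in (2.5) are thus amplified by at most $\mathcal O(1/g)$, and logarithmically many digits suffice to obtain the retained Ritz pairs with error $\beta$.

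Every eigenpair of $K$ is now represented, and every retained pair represents an eigenpair. A pair may be found in several slices. Such duplicates are recognized by values closer than $g/2$ and are removed after sorting.

It remains to count operations. Lemma 1.1(b), applied to $[U_F^T,B_FU_F^T,\dots,B_F^{t-1}U_F^T]$, provides $Q_F$. If $F$ contains $m_F>tr$ poles, then $Q_F$, $Q_F^T\Lambda_FQ_F$ and $U_FQ_F$ cost $\widetilde{\mathcal O}(m_Fr^{\omega-1})$. Each pole lies in at most $D$ distinct far intervals, so these costs sum to $\widetilde{\mathcal O}(mr^{\omega-1})$. Each of the $\widetilde{\mathcal O}(1+m/r)$ slices then costs $\widetilde{\mathcal O}(r^\omega)$. The failure probability is divided equally among the slices. ∎

The next result allows a different shift for every vector.

**Theorem 2.4.** *Let $0<\delta,\eta<1$. For $j=1,\dots,k$, let $f_j\in\mathbb C^r$ and $\zeta_j=\theta_j+\mathrm i\eta$ with $\theta_j\in(-2,2)$. Then all vectors*

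$$U(\zeta_jI-\Lambda)^{-1}U^Tf_j$$

*can be computed with errors at most $\delta\max_j\|f_j\|$ at cost $\widetilde{\mathcal O}((m+r+k)r^{\omega-1})$.*

*Proof.* Choose the least $t$ with $144D\,2^{-t}/g\le\delta/2$. For each distinct far interval, compute the $r\times r$ matrices $U_FB_F^aU_F^T$, $a<t$. There are $\widetilde{\mathcal O}(1+m/r)$ such intervals, and each pole lies in at most $D$ of them. The cost is therefore $\widetilde{\mathcal O}((m+r)r^{\omega-1})$.

For a slice $\Delta$, collect the $k_\Delta$ vectors $f_j$ with $\theta_j\in\Delta$ in a matrix $\Phi$. The contribution of the at most $r$ poles in $\Delta^+$ is evaluated directly: form $U_{\Delta^+}^T\Phi$, divide the entry belonging to pole $i$ and shift $j$ by $\zeta_j-\Lambda_{ii}$, and multiply by $U_{\Delta^+}$.

By (2.1), the contribution of the far intervals is, up to the error $\frac\delta2\max_j\|f_j\|$, a sum of at most $3Dt$ products $(U_FB_F^aU_F^T)\Phi$ with rescaled columns. The slice thus costs $\widetilde{\mathcal O}((r+k_\Delta)r^{\omega-1})$. Summation over the slices gives the bound. All scaling factors are at most $\max\{1/\eta,12/g\}$, so logarithmically many digits suffice. ∎

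## 3. Cluster robust diagonalization of sparse matrices

### 3.1. Dissections

Let $H\in\mathbb R^{n\times n}$ be symmetric. For an index set $J$, let $H_J$ be the principal submatrix and

$$\partial J=\{i\in J:\ H_{il}\ne0\text{ for some }l\notin J\}.$$

**Definition 3.1.** Let $0\le\sigma<1$ and $c\ge2$. A *$(\sigma,c)$-dissection* of $H$ is a complete binary tree of possibly empty index sets, of depth $P$ with $2^P\le cn$. The root, on level $0$, is $\{1,\dots,n\}$, and each inner set is the disjoint union of its two children. Each leaf has at most $c$ elements, and $|\partial J|\le c\,2^{\sigma(P-p)}$ for each set $J$ on level $p$.

For a bounded stencil on a $d$-dimensional cubic grid, halving the coordinate directions in turn gives $\sigma=1-1/d$ and $c=\mathcal O(1)$.

**Theorem 3.2.** *Let $H$ be symmetric with $\|H\|\le1$, eigenvalues $\mu_1\ge\dots\ge\mu_n$, at most $c$ nonzero entries per row, and a given $(\sigma,c)$-dissection. Put $\alpha=\sigma(\omega-1)$ and let $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, a randomized algorithm achieves the following.*

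(a) *It computes $\theta_1,\dots,\theta_n$ with $|\theta_j-\mu_j|\le\varepsilon$ at cost $c^{\mathcal O(1)}\widetilde{\mathcal O}(n^{1+\alpha})$.*

(b) *For any $k$ selected indices and the diagonal matrix $\Theta$ of the corresponding $\theta_j$, it computes $Y\in\mathbb R^{n\times k}$ with*

$$\|Y^TY-I\|\le\varepsilon,\qquad\|HY-Y\Theta\|\le\varepsilon$$

*at cost $c^{\mathcal O(1)}\widetilde{\mathcal O}(n^{1+\alpha}+kn^{\max\{1,\alpha\}})$.*

No ellipticity or definiteness is assumed here. The proof is prepared in three lemmas.

### 3.2. Separation of clusters

We first split all clusters by a small random perturbation, as in [3, 26]. The perturbation is diagonal, so it preserves the dissection and acts on all principal submatrices at once.

We use Minami's estimate [21] in the form valid for arbitrary symmetric matrices [7]. Suppose independent random numbers with densities bounded by $\varrho$ are added to the diagonal of a symmetric $m\times m$ matrix. Then an interval of length $\ell$ contains two or more eigenvalues with probability at most $(\pi\varrho m\ell)^2/2$.

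Let $\widetilde H$ arise from $H$ by adding independent diagonal entries, uniformly distributed in $[-\varepsilon/4,\varepsilon/4]$. Independently, let $b$ be uniformly distributed in $[-n^{-1/2},n^{-1/2}]^n$, so that $\|b\|\le1$. The algorithm generates only those digits of these numbers that it reads. Put

$$g=\frac{\varepsilon^3}{10^4(P+1)n^2}.$$

**Lemma 3.3.** *With probability at least $1-\varepsilon/5$, both of the following hold. For every set $J$ of the dissection, the eigenvalues of $\widetilde H_J$ are simple with mutual distances greater than $2g$. Every unit eigenvector $z$ of $\widetilde H$ satisfies $|z^Tb|\ge g$.*

*Proof.* Two points of $[-2,2]$ at distance at most $2g$ lie together in one of at most $3/g$ fixed intervals of length $4g$. By Minami's estimate with $\varrho=2/\varepsilon$, the first property fails for $J$ with probability at most $10^3g|J|^2/\varepsilon^2$. Since $\sum_J|J|^2\le(P+1)n^2$, these probabilities sum to at most $\varepsilon/10$.

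A unit vector $z$ has an entry of modulus at least $n^{-1/2}$. Conditioning on the other entries of $b$ shows that $|z^Tb|<g$ has probability at most $gn$. The sum over the $n$ eigenvectors is below $\varepsilon/10$. ∎

In the next two lemmas we assume both properties.

### 3.3. From the leaves to the root

Put $\Gamma_J=J$ for a leaf, and $\Gamma_J=\partial J_1\cup\partial J_2$ for a set with children $J_1,J_2$. In both cases $\partial J\subseteq\Gamma_J$. Let the columns of $E_J$ be the coordinate vectors of $\mathbb R^J$ with indices in $\Gamma_J$, followed by the restriction $b_J$. Then $\|E_J\|\le\sqrt2$. With a spectral decomposition of $\widetilde H_J$, define

$$\widetilde H_J=Z_J\Lambda_JZ_J^T,\qquad U_J=E_J^TZ_J. \tag{3.1}$$

The matrices $Z_J$ are formed only at the leaves. Empty sets are skipped, and a zero row is appended when section 2 is applied to a matrix with only one row.

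**Lemma 3.4.** *Let $0<e<1$. For suitable column signs in the $Z_J$, all matrices $\Lambda_J$ and $U_J$ can be computed with entrywise errors at most $e$. The cost is $c^{\mathcal O(1)}\widetilde{\mathcal O}(n^{1+\alpha})$, and the failure probability is at most $e$.*

*Proof.* The leaves are treated by Lemma 1.1(c). For a set $J$ with children $J_1,J_2$, we have

$$\widetilde H_J=\operatorname{diag}(\widetilde H_{J_1},\widetilde H_{J_2})+E_JCE_J^T.$$

Here $C$ contains the couplings between $J_1$ and $J_2$, its last row and column vanish, and $\|C\|\le1$. Thus $\widetilde H_J$ is orthogonally similar to $K=\Lambda+U^TCU$ with

$$\Lambda=\operatorname{diag}(\Lambda_{J_1},\Lambda_{J_2}),\qquad U=E_J^T\operatorname{diag}(Z_{J_1},Z_{J_2}).$$

Because $\partial J_i\subseteq\Gamma_{J_i}$, every entry of $U$ is zero or an entry of $U_{J_1}$ or $U_{J_2}$. If $V$ diagonalizes $K$, then $U_J=UV$. We therefore apply Theorem 2.3, with a tolerance $\delta$, to the computed data of the children.

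Suppose these data and $C$ have entrywise errors at most $e'$, where $e'\ge\delta$. Then $U$ and $K$ are perturbed by $\mathcal O(ne')$ in norm. If $ne'$ is below a small multiple of $g$, the hypotheses of section 2 hold for the perturbed data by Lemma 3.3. In particular, an interval of length $g$ contains at most one pole from each child. The eigenvalues of $K$ move by $\mathcal O(ne')$ and its unit eigenvectors by $\mathcal O(ne'/g)$.

Hence there is an absolute constant $C_0\ge2$ with the following property for $\mathcal L=C_0n/g$: if $\mathcal Le'\le1$, the data of $J$ have errors at most $\mathcal Le'$. We take $\delta=e\mathcal L^{-P-1}$, also at the leaves. All errors then stay below $e$, and the total failure probability is at most $2^{P+1}\delta\le e$. The number $\log(1/\delta)$ is polylogarithmic.

On level $p$ there are $2^p$ sets, with $m\le c\,2^{P-p}$ and $r=\mathcal O(c\,2^{\sigma(P-p)})$. By Theorem 2.3, this level costs

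$$c^{\mathcal O(1)}\widetilde{\mathcal O}\big(2^p\,2^{P-p}\,2^{\alpha(P-p)}\big)\le c^{\mathcal O(1)}\widetilde{\mathcal O}(n^{1+\alpha}).\qquad∎$$

### 3.4. From the root to the leaves

The data (3.1) describe the resolvents of all subproblems on their interfaces, for every shift. We use nonreal shifts, so no separation between the spectra of different subproblems is needed.

**Lemma 3.5.** *Let $0<e,\eta<1$ and $\zeta_j=\theta_j+\mathrm i\eta$ with $\theta_j\in(-2,2)$, $j=1,\dots,k$. Then all vectors $x_j=(\zeta_jI-\widetilde H)^{-1}b$ can be computed with errors at most $e$. The cost is $c^{\mathcal O(1)}\widetilde{\mathcal O}(n^{1+\alpha}+kn^{\max\{1,\alpha\}})$, and the failure probability is at most $e$.*

*Proof.* We omit the index $j$. The rows in $J$ of the linear system read

$$(\zeta I-\widetilde H_J)x_J=E_Jf.$$

The last entry of $f$ is $1$, and its entry belonging to $i\in\Gamma_J$ is $\sum_{l\notin J}H_{il}x_l$. This representation is valid because the sum vanishes for $i\in J\setminus\partial J$. By (3.1),

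$$E_J^Tx_J=U_J(\zeta I-\Lambda_J)^{-1}U_J^Tf. \tag{3.2}$$

The left-hand side contains the entries of $x$ on $\Gamma_J$.

We evaluate (3.2) level by level. At the root, $f$ is the last coordinate vector. On a later level, an index $l$ contributing to $f$ belongs to $\partial J'$ for another set $J'$ of the same level. It therefore belongs to $\Gamma_{J''}$ for the parent $J''$ of $J'$, and $x_l$ is already known. At the leaves, all entries of $x$ are obtained.

Forming the vectors $f$ costs $\widetilde{\mathcal O}(cnk)$ per level. For each $J$, Theorem 2.4 evaluates (3.2) for all $k$ shifts. Level $p$ thus costs in addition

$$c^{\mathcal O(1)}\widetilde{\mathcal O}\big(2^p(2^{P-p}+k)\,2^{\alpha(P-p)}\big).$$

This is within the asserted bound, because $2^p2^{\alpha(P-p)}\le2^{P\max\{1,\alpha\}}$.

For the errors, use Lemma 3.4 and Theorem 2.4 with a tolerance $e'\le g/(10n)$, and read $H$ to the same accuracy. The exact vector $f$ has norm at most $3/\eta$. The computed matrix in (3.2) has norm at most $4/\eta$ and error $\mathcal O(ne'/\eta^2)$. The largest entrywise error $e_p$ after level $p$ therefore satisfies

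$$e_p\le C_1n\eta^{-3}(e_{p-1}+e'),\qquad e_{-1}=0,$$

with an absolute constant $C_1\ge10$. The choice $e'=eg\,(2C_1n\eta^{-3})^{-P-2}$ suffices, and $\log(1/e')$ is polylogarithmic. ∎

*Proof of Theorem 3.2.* Let $(\widetilde\mu_j,z_j)$ be the eigenpairs of $\widetilde H$, in descending order and with $\|z_j\|=1$. Put $\eta=g^2$. Lemma 3.4 gives numbers $\theta_j$ with $|\theta_j-\widetilde\mu_j|\le\eta$. Since $|\widetilde\mu_j-\mu_j|\le\varepsilon/4$, this proves (a).

For the selected indices, apply Lemma 3.5 with $e=g^2$. We have

$$-\eta\operatorname{Im}x_j=\sum_{i=1}^n\frac{\eta^2}{(\theta_j-\widetilde\mu_i)^2+\eta^2}\,(z_i^Tb)\,z_i.$$

By Lemma 3.3, the term with $i=j$ has norm at least $g/2$. The sum of the other terms has norm at most $\eta^2/g^2=g^2$. After normalization and rounding, the computed vector is therefore within $9g$ of $\pm z_j$.

The resulting matrix $Y$ differs from a matrix of orthonormal eigenvectors of $\widetilde H$ by at most $9g\sqrt n\le\varepsilon/1000$. Together with $\|H-\widetilde H\|\le\varepsilon/4$, this gives both inequalities in (b). The failure probabilities sum to less than $\varepsilon$. ∎

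The columns of $Y$ are never orthogonalized against each other. Their orthogonality results from computing them accurately for one and the same perturbed matrix.

## 4. The smallest eigenpairs of $Ax=\lambda Mx$

### 4.1. The main estimate

Let $\Omega\subseteq(0,1)^d$, $d\ge2$, be a polyhedral domain. We consider

$$-\operatorname{div}(a\nabla u)=\lambda u\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,$$

with a measurable symmetric coefficient satisfying $I\le a\le a_1I$. We use linear elements on a conforming, shape regular simplicial mesh with interior nodes $p_1,\dots,p_n$, $n\ge2$. The nodal basis functions $\varphi_i\ge0$ are normalized in $L^2(\Omega)$. The element mass matrices then show that the spectrum of $M$ lies in $[1/2,1+d/2]$.

Let $h$ and $h_{\min}$ be the largest and the smallest element diameter. We assume, with a known constant $c_0\ge1$, that

$$h\le c_0k^{-1/d},\qquad\lambda_k\le c_0k^{2/d},\qquad h_{\min}\ge n^{-c_0}. \tag{4.1}$$

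Let $L$ be the least power of two with $L^2\ge2c_0k^{2/d}$, and put

$$S=M+L^{-2}A.$$

Then $L^d=\mathcal O(k)$ and $hL=\mathcal O(1)$. We use a preconditioner $T$ with $\|I-TS\|_S\le\gamma<1$. This condition is meant to include its rounding errors: for a vector $f$, the preconditioner returns $v$ with $\|v-S^{-1}f\|_S\le\gamma\|S^{-1}f\|_S$. Multigrid methods for reaction-diffusion problems are the standard choice; see, e.g., [22].

Constants in this section may depend on $d$, $\omega$, $a_1$, $c_0$, $\gamma$ and the shape regularity.

**Theorem 4.1.** *Assume the above settings, including (4.1). Let $1\le k\le n$, $0<\varepsilon\le1/2$ and $\alpha=(1-1/d)(\omega-1)$. With probability at least $1-\varepsilon$, a randomized algorithm computes $\vartheta_1,\dots,\vartheta_k$ and $X$ satisfying (1.3). It applies $T$ to $\mathcal O(\log^{2d+2}(n/\varepsilon))$ vectors. Its remaining cost is*

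$$\widetilde{\mathcal O}(n+k^{1+\alpha})\ \text{ for the eigenvalues},\qquad\widetilde{\mathcal O}(nk+k^{1+\alpha})\ \text{ for the eigenpairs}.$$

*The latter cost is $\widetilde{\mathcal O}(nk)$ in each of the following cases: $d=2$ and $\omega\le3$; $d=3$ and $\omega\le5/2$; $d=3$, $\omega=3$ and $k\le n^{3/4}$.*

**Remark 4.2.** For a quasi-uniform family of meshes on a fixed domain, (4.1) holds with one $c_0$ for all $k\le n$. The conditions on $h$ and $h_{\min}$ follow since $n$ is comparable to $h^{-d}$.

For the condition on $\lambda_k$, place $k$ disjoint balls with radius proportional to $k^{-1/d}$ in $\Omega$. If $h$ is a sufficiently small fraction of this radius, interpolate cone functions supported in the concentric balls of half the radius. The interpolants have disjoint supports and Rayleigh quotients $\mathcal O(k^{2/d})$. Otherwise, the inverse inequality gives $\lambda_n=\mathcal O(h^{-2})=\mathcal O(k^{2/d})$. The first case does not use quasi-uniformity, so it also covers graded meshes.

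As in [28], we work with a reciprocal representation, here

$$H=M^{1/2}S^{-1}M^{1/2},\qquad\mu_j=(1+\lambda_j/L^2)^{-1}.$$

Thus $0<H\le I$ and $\mu_k\ge2/3$. Let the columns of $Z$ be orthonormal eigenvectors of $H$ for all eigenvalues $\mu_j\ge1/2$.

Since $M$ is sparse and well conditioned, truncated binomial series apply $M^{\pm1/2}$ to a vector at cost $\widetilde{\mathcal O}(n)$. Since $\|S\|\le n^{\mathcal O(1)}$, iterative refinement applies $S^{-1}$ with relative error $\delta$ by $\mathcal O(\log(n/\delta))$ calls of $T$ and further cost $\widetilde{\mathcal O}(n)$.

### 4.2. A cluster robust block iteration

Divide the unit cube into $s=L^d$ cubic *cells* $q$ of side $1/L$, and extend all finite element functions by zero. Define $N\in\mathbb R^{n\times s}$ by $N_{iq}=L^{d/2}\int_q\varphi_i$. Each row has $\mathcal O(1)$ nonzero entries.

For $u=\sum_ix_i\varphi_i$, the number $x^T(M-NN^T)x$ is the squared $L^2$ distance between $u$ and its cellwise mean. The Poincaré inequality on cubes gives

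$$0\le M-NN^T\le(\pi L)^{-2}A\le\tfrac14S. \tag{4.2}$$

In particular, $\lambda_{s+1}\ge\pi^2L^2$, which is a wide gap of the kind used in (1.2). Consider the block iteration

$$X^{(0)}=S^{-1}N,\qquad X^{(\ell+1)}=GX^{(\ell)}\quad\text{with}\quad G=S^{-1}(M-NN^T), \tag{4.3}$$

and put $Y^{(\ell)}=M^{1/2}X^{(\ell)}$.

**Lemma 4.3.** *For every column $z$ of $Z$ there are vectors $f_\ell$ with $\|f_\ell\|\le2^{\ell+1}$ such that, for all $t\in\mathbb N$,*

$$\Big\|z-\sum_{\ell=0}^{t-1}Y^{(\ell)}f_\ell\Big\|\le\sqrt2\,2^{-t}.$$

*Proof.* Let $Hz=\mu z$ and $x=M^{-1/2}z$. Then $\mu x=S^{-1}Mx=X^{(0)}N^Tx+Gx$. Repeated substitution gives

$$x=\sum_{\ell=0}^{t-1}\mu^{-\ell-1}X^{(\ell)}N^Tx+\mu^{-t}G^tx.$$

By (4.2), $\|N^Tx\|\le\|x\|_M=1$ and $\|G\|_S\le1/4$. The claim follows from $\mu\ge1/2$, $\|x\|_S^2=1/\mu$ and $\|\cdot\|_M\le\|\cdot\|_S$. ∎

### 4.3. Compression of the block

Unlike (1.1), the iteration (4.3) does not mix its columns. We show that each column remains concentrated near its cell, so that distant columns can be stored in one vector.

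Assign each node to a cell containing it. Let $\operatorname{dist}(q,q')$ be the maximum-norm distance of the integer coordinates of two cells. We consider matrices $B$ whose row and column indices are located at nodes or at cell centers, and denote their blocks by $B_{qq'}$. Following Combes and Thomas [8], define for $0<\nu\le1$

$$\|B\|_\nu=\sup_\phi\|e^\phi Be^{-\phi}\|.$$

The supremum runs over all functions $\phi$ with Lipschitz constant at most $\nu L$, and $e^{\pm\phi}$ are the diagonal matrices of their exponentials at the index locations. This norm is submultiplicative. Taking for $\phi$ the Euclidean distance from $q'$, multiplied by $\nu L$, shows that

$$\|B_{qq'}\|\le\|B\|_\nu\,e^{-\nu(\operatorname{dist}(q,q')-1)}. \tag{4.4}$$

**Lemma 4.4.** *There are constants $\nu>0$ and $C_2\ge1$ with $\|H\|_\nu\le C_2$ and $\|Y^{(\ell)}\|_\nu\le C_2^{\ell+1}$ for all $\ell$.*

*Proof.* The matrices $M$, $N$ and $N^T$ have bounded norms and nonnegative entries, and they couple only points at distance $\mathcal O(1/L)$. Hence their $\nu$-norms are bounded.

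The symmetric part of $e^\phi Se^{-\phi}$ has the entries $S_{ij}\cosh(\phi(p_i)-\phi(p_j))$. For neighboring nodes, shape regularity gives $|A_{ij}|=\mathcal O(|p_i-p_j|^{-2})$. These entries therefore differ from $S_{ij}$ by

$$\mathcal O\big(\nu^2L^2|p_i-p_j|^2\,(1+L^{-2}|p_i-p_j|^{-2})\big)=\mathcal O(\nu^2).$$

Each row has $\mathcal O(1)$ nonzero entries, and $S\ge I/2$. For small $\nu$, the symmetric part is thus at least $I/4$, which implies $\|S^{-1}\|_\nu\le4$.

In the same way, $\|(M+uI)^{-1}\|_\nu\le(1/4+u)^{-1}$ for $u\ge0$. The formula

$$M^{1/2}=\frac1\pi M\int_0^\infty(M+uI)^{-1}u^{-1/2}\,du$$

bounds $\|M^{1/2}\|_\nu$. Submultiplicativity completes the proof. ∎

We now use probing by colors; cf. [11, 24]. For $R\in\mathbb N$, color the cells by their coordinates modulo $2R+1$, which requires $\chi=(2R+1)^d$ colors. Let $B$ have at most $w$ columns per cell, numbered within each cell. Let $E$ be the zero-one matrix with $w\chi$ columns for which $BE$ sums the columns of $B$ with equal color and equal number.

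Define $[B]$ as follows. If $\operatorname{dist}(q,q')\le R$, its block $(q,q')$ is read from the rows of $BE$ belonging to $q$ and the columns belonging to the color of $q'$. All other blocks are zero.

If $\operatorname{dist}(q,q')\le R$, every other cell with the color of $q'$ is at distance at least $R+1$ from $q$. By (4.4), every block of $B-[B]$ therefore has norm at most $s\|B\|_\nu e^{-\nu R}$. Consequently,

$$\|B-[B]\|\le s^2\|B\|_\nu e^{-\nu R}. \tag{4.5}$$

The next lemma constructs local spaces of small dimension, in the spirit of [2]. They need not match at cell boundaries, because the Rayleigh–Ritz procedure is applied to the bounded matrix $H$.

**Lemma 4.5.** *Let $0<\delta\le1/2$. There are a matrix $W$ with orthonormal columns, block diagonal with respect to the cells, and a symmetric matrix $\widehat H$ such that*

$$\|(I-WW^T)Z\|\le\delta,\qquad\|\widehat H-W^THW\|\le\delta. \tag{4.6}$$

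*The matrix $W$ has at most $w=\mathcal O(\log^{d+1}(n/\delta))$ columns per cell, and $\widehat H$ couples only cells at distance at most $R=\mathcal O(\log(n/\delta))$.*

*The matrix $\widehat H$, and $W$ up to an error $\delta$, can be computed by $\mathcal O(\log^{2d+2}(n/\delta))$ calls of $T$ and further cost $\widetilde{\mathcal O}(n)$.*

*Proof.* Choose the least $t$ with $6\sqrt n\,2^{-t}\le\delta$. By Lemma 4.4 and (4.5), some $R=\mathcal O(t)$ gives $\|Y^{(\ell)}-[Y^{(\ell)}]\|\le4^{-t}$ for all $\ell<t$.

Run (4.3) from the compressed block $S^{-1}NE$, which has only $\chi$ columns. This yields $Y^{(0)}E,\dots,Y^{(t-1)}E$, in total $w=t\chi$ vectors. Errors of the linear solves accumulate at most additively in the $S$-norm, since $\|G\|_S<1$.

Restrict these vectors to the nodes of a cell $q$, and obtain $W_q$ from Lemma 1.1(b). If the cell has at most $w$ nodes, take $W_q=I$. Let $W=\operatorname{diag}(W_q)$.

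Within the rows belonging to $q$, every column of $[Y^{(\ell)}]$ is zero or one of these restrictions. Internal tolerances of size $(\delta/n)^{\mathcal O(1)}$ therefore ensure $\|(I-WW^T)[Y^{(\ell)}]\|\le4^{-t}$. For each column $z$ of $Z$, Lemma 4.3 now gives

$$\|(I-WW^T)z\|\le\sqrt2\,2^{-t}+2\cdot4^{-t}\sum_{\ell<t}2^{\ell+1}\le6\cdot2^{-t}.$$

This proves the first inequality in (4.6).

Locate the columns of $W_q$ at the center of $q$. Then $W$ and $W^T$ have bounded $\nu$-norms, and so does $B=W^THW$. If the constant in $R=\mathcal O(t)$ is chosen large enough at the outset, (4.5) gives $\|B-[B]\|\le\delta/2$. We compute $BE$ by $w\chi$ multiplications with $H$, and take for $\widehat H$ the symmetric part of the computed $[B]$.

Altogether, $t\chi+t\chi^2$ systems with $S$ are solved, each by $\mathcal O(t)$ calls of $T$. All other operations involve polylogarithmically many numbers per node or cell. ∎

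### 4.4. Proof of Theorem 4.1

Apply Lemma 4.5 with a small $\delta$, to be fixed at the end. By (4.6), the order of $\widehat H$ is at least $k$. It is at most $ws=\widetilde{\mathcal O}(k)$.

Halve the array of cells in the coordinate directions in turn, down to single cells. The depth is $P=\log_2s$. A box on level $p$ has $2^{P-p}$ cells, and its side lengths differ by at most a factor of two. At most $4dR\,2^{(1-1/d)(P-p)}$ of its cells are within distance $R$ of its complement. Each row of $\widehat H$ has at most $w\chi$ nonzero entries. Hence Theorem 3.2 applies to $\widehat H/2$ with $\sigma=1-1/d$ and a polylogarithmic $c$.

We use it with tolerance $\delta$ and select the $k$ largest eigenvalues. After undoing the scaling, we obtain $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ and a matrix $V$ with

$$\|V^TV-I\|\le\delta,\qquad\|W^THWV-V\Theta\|=\mathcal O(\delta). \tag{4.7}$$

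The output is

$$\vartheta_j=L^2(1/\theta_j-1),\qquad X=M^{-1/2}WV.$$

The numbers $\theta_j$ cost $\widetilde{\mathcal O}(k^{1+\alpha})$, and $V$ costs $\widetilde{\mathcal O}(k^{1+\alpha}+k^2)$. Since $W$ has at most $w$ nonzero entries per row, forming $X$ costs $\widetilde{\mathcal O}(nk)$. This proves the cost bounds. It remains to verify (1.3).

*Eigenvalues.* By the Courant–Fischer principle, the $j$-th largest eigenvalue of $W^THW$ is at most $\mu_j$. Projecting the first $j$ columns of $Z$ onto $\operatorname{span}\{W\}$ and using (4.6) shows that it is at least $\mu_j-\mathcal O(\delta)$. Therefore $|\theta_j-\mu_j|=\mathcal O(\delta)$. As $\mu_j\ge2/3$, we obtain $|\vartheta_j-\lambda_j|=\mathcal O(L^2\delta)$.

*Orthogonality.* We have $X^TMX=V^TV$, and (4.7) applies.

*Residuals.* Let $y$ be the $j$-th column of $WV$ and $e=Hy-\theta_jy$. By (4.7), $W^Te=\mathcal O(\delta)$, and hence $y^Te=\mathcal O(\delta)$. Since $\|e\|=\mathcal O(1)$, (4.6) also gives $Z^Te=\mathcal O(\delta)$. For $y_\perp=(I-ZZ^T)y$, it follows that

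$$(\theta_j-\tfrac12)\|y_\perp\|^2\le y_\perp^T(\theta_jI-H)y_\perp=-y^Te+y^TZZ^Te=\mathcal O(\delta).$$

For small $\delta$ we have $\theta_j-1/2\ge1/7$. Thus

$$\|e\|\le\|Z^Te\|+\|(H-\theta_jI)y_\perp\|=\mathcal O(\sqrt\delta).$$

For $x=M^{-1/2}y$, the definitions of $H$ and $S$ give

$$Ax-\vartheta_jMx=-L^2\theta_j^{-1}SM^{-1/2}e.$$

The norm of this vector is at most $n^{\mathcal O(1)}\sqrt\delta$. The errors in the computed $W$ and in the final products add at most $n^{\mathcal O(1)}\delta$ to the quantities in (1.3).

Choosing $\delta=(\varepsilon/n)^{C_3}$ with a sufficiently large constant $C_3$ yields (1.3). The failure probability is at most $\delta\le\varepsilon$. ∎

## 5. Conclusion

Block gradient-type eigensolvers obtain their cluster robustness from a Rayleigh–Ritz procedure whose cost is quadratic in the block size. For the finite element problems considered here, this cost is not inherent. Given a preconditioner of fixed quality and nearly linear cost, the smallest eigenpairs can be computed in two and three dimensions at nearly linear cost per eigenpair, for any distribution of clusters. On quasi-uniform meshes this extends to the complete spectrum.

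The estimates are asymptotic. The logarithmic factors are large and have not been optimized, and the method has not been tested numerically. The proof leaves open whether fast matrix multiplication can be avoided in three dimensions for $k>n^{3/4}$, and whether the random perturbation can be replaced by a deterministic one.
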